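# Optimal Gradient Complexity of Nonconvex-(Strongly) Concave Minimax Problems with Decision-Dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the gradient complexity of stochastic minimax problems with decision-dependent distributions (SMDD) when the data lie in $\mathbb R^d$, follow an unknown location-scale model, and enter a loss with Lipschitz gradient. Gao and Liu obtained $\mathcal O(\epsilon^{-(4+\delta)})$ in the nonconvex-strongly concave case and $\mathcal O(\epsilon^{-8})$ in the nonconvex-concave case. For a fixed distribution, the best known bounds are $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-6})$. We give a stratified accelerated descent ascent algorithm (SADA) that needs
$$\mathcal O\big(\epsilon^{-3+\frac{2}{d+2}}\big)\qquad\text{and}\qquad \mathcal O\big(\epsilon^{-6+\frac{24}{3d+8}}\big)$$
gradient evaluations, respectively, and deploys only logarithmically many decisions. Both rates follow from one formula, which also gives the dependence on the condition number and on higher smoothness in the data. We prove a matching lower bound for zero-respecting algorithms, with no logarithmic gap.

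**Key words.** decision-dependent distributions, nonconvex minimax problems, stratified sampling, acceleration, lower bounds

## 1 Introduction

Prices move demand, and lending rules change the applications that a bank receives. If the decision maker also guards against an adversary, the result is a stochastic minimax problem with decision-dependent distribution (SMDD):
$$\min_{x\in\mathbb R^n}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\mathbb E_{z\sim\mathcal D(x,y)}[l(x,y,z)].\tag{1}$$
Here $\mathcal Y\subset\mathbb R^m$ is compact and convex, and $z\in\mathbb R^d$. We consider the location-scale model $z=Ax+By+\xi$, in which $A$, $B$ and the law of $\xi$ are unknown.

**Example 1 (Robust pricing).** Prices $x$ produce demands $z=Ax+\xi$ in $d$ markets, and $c_i(x,z)$ is the cost in scenario $i$. The loss $\sum_iy_ic_i(x,z)-\frac\mu2\|y-y^0\|^2$, with $y$ in the simplex, protects against the worst mixture of scenarios. Our results apply if the $c_i$ and their first two derivatives are bounded and $\xi$ has finite variance.

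Wood and Dall'Anese [22] introduced SMDD, and Narang et al. [17] combined gradient steps with online estimation of $\mathcal D$ in monotone games. Gao and Liu [7] allowed nonconvexity in $x$ and sought stationary points of
$$\Phi(x):=\max_{y\in\mathcal Y}\mathcal L(x,y).$$
Their main result gives $\mathcal O(\epsilon^{-(4+\delta)})$ gradient evaluations for every $\delta>0$ when $\mathcal L$ is strongly concave in $y$. Each evaluation uses a new sample. Gao, Liu and Luo [8] later proposed a trust-region method for SMDD.

Let $\kappa=\ell/\mu$ be the condition number, $\Delta$ the initial gap and $\Sigma$ the noise level. Let $s\ge1$ be the order of smoothness of $\nabla l$ in $z$, so that a Lipschitz gradient corresponds to $s=1$. Precise definitions are in Sections 2 and 3. Put
$$N_1=\Big(\frac{\kappa\Sigma^2}{\epsilon^2}\Big)^{\frac d{d+2s}},\quad N_2=\Big(\frac{\sqrt\kappa\,\Sigma^2}{\epsilon^2}\Big)^{\frac{4d}{3d+8s}},\quad \mathcal S=\min\big\{\kappa N_1^{1/2},\ \sqrt\kappa\,N_2^{3/4}\big\}.\tag{2}$$
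We make three contributions.

- **Strongly concave case.** The leading gradient cost of SADA is $\mathcal O(\ell\Delta\epsilon^{-2}\mathcal S)$, independently of $n$ and $m$. For fixed $\kappa$ this is $\mathcal O(\epsilon^{-2-d/(d+2s)})$. SADA draws $\tilde{\mathcal O}(\epsilon^{-2})$ samples, at $\mathcal O((n+m)\log(1/\epsilon))$ deployed decisions.
- **Concave case.** SADA needs $\mathcal O(\epsilon^{-3-9d/(3d+8s)})$ gradient evaluations and $\tilde{\mathcal O}(\epsilon^{-4})$ samples. This rate comes from the second branch of (2). There the quadrature rule is redrawn at every accelerated step, so its errors average out and a coarser rule suffices.
- **Optimality.** Zero-respecting algorithms need $\Omega(\ell\Delta\epsilon^{-2}\mathcal S)$ gradient evaluations, even if they know $\mathcal D$. The concave rate is optimal in the same sense.

| | strongly concave | concave |
|---|---|---|
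| Gao and Liu [7] | $\epsilon^{-(4+\delta)}$ | $\epsilon^{-8}$ |
| Fixed distribution, bounded variance [23, 26] | $\kappa\epsilon^{-4}$ | $\epsilon^{-6}$ |
| Fixed distribution, mean-square smoothness [23] | $(\sqrt\kappa/\epsilon)^{3}$ | $\epsilon^{-6}$ |
| This paper ($s=1$, small $\epsilon$), upper and lower bound | $(\sqrt\kappa/\epsilon)^{3-\frac2{d+2}}$ | $\epsilon^{-6+\frac{24}{3d+8}}$ |

Section 2 contains the algorithms and assumptions, Section 3 the upper bounds, and Section 4 the lower bounds. Lemmas are proved in the Appendix. The Polyak-Łojasiewicz case of [7] is not treated.

**Notation.** Norms are Euclidean or operator norms. We write $u=(x,y)$ and $p=n+m$. The constants $C,c>0$ depend only on $(d,s)$ and may change from line to line. The symbol $\tilde{\mathcal O}$ hides logarithms.

We close with the related work and the ideas we borrow. For fixed distributions, the rates $\kappa^{3/2}\epsilon^{-3}$ and $\epsilon^{-6}$ of Zhang, Zhang, Xu and Dai [23] match the zero-respecting lower bounds of Zhang, Wu and Yang [24] and Song and Xu [21]. Those bounds concern an oracle with a hidden random seed. In (1) the sample is observed and the loss is smooth in it, which allows us to go below them. Formally letting $d\to\infty$ in (2) recovers the bound of [24]. Smoothness in the data was used for minimization, through polynomial interpolation, in [10, 13]. The factor $\min\{\kappa\sqrt N,\sqrt\kappa N^{3/4}\}$ appears for minimax sums of $N$ functions [19, 28], following [2, 25].

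Our algorithm uses stratified quadrature, which goes back to Bakhvalov and Haber [9] and was used in stochastic gradient descent in [27]. It also uses variance reduction [6, 11], gradient sliding [12], contracted proximal steps [5], reuse of residuals [16] and determinant doubling [1].

Our lower bound builds on gated zero-chains [3, 4], dual paths [14, 21, 25] and quadratic lifting [21, 24]. Spreading a hidden direction over all components is the idea behind [18]. The additional step here is to hide a concave path behind uniformly bounded smooth perturbations, so that the instance can be embedded smoothly in $\mathbb R^d$.

## 2 Preliminaries and Algorithms

Algorithm 1 learns the distribution map. To *deploy* $u$ means to draw $M$ samples from $\mathcal D(u)$ and record their mean $\bar z(u)$. The problem constants are specified after the algorithms.

> **Algorithm 1 (Learning the distribution map).**
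>
> 1. Deploy $u^0$ and $u^0+re_i$ for $i=1,\dots,p$.
> 2. Form the matrix with columns $(\bar z(u^0+re_i)-\bar z(u^0))/r$. Let $\hat W$ be its Frobenius projection onto $\{W:\|W\|\le L_0\}$. Let $\hat{\mathbb P}$ be the empirical law of the $M$ residuals $z-\bar z(u^0)$ observed at $u^0$.
> 3. Let $\phi(u)=(1,(u-u^0)/r)$ and $\Gamma=\sum_{u'\text{ deployed}}\phi(u')\phi(u')^\top$. When Algorithm 2 visits a point $u$ with $\phi(u)^\top\Gamma^{-1}\phi(u)>1$, deploy it and update $\Gamma$.
> 4. Attach to every visit the prediction $\hat\psi=\sum_{u'}\phi(u')^\top\Gamma^{-1}\phi(u)\,\bar z(u')$ and the function
> $$g_u(\zeta)=\nabla_ul(u,\hat\psi+\zeta)+\hat W^\top\nabla_zl(u,\hat\psi+\zeta).$$

Evaluating $g_u$ costs one gradient of $l$ and no new sample.

We state SADA after dividing $l$ by $\ell$, so that $\ell=1$. Its inputs are positive integers $T,N,q$ and a number $\iota\in(0,1]$. Set
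$$J=1+\lceil\min\{\sqrt N,\kappa\}\rceil,\quad \rho=200(2^{1/J}-1),\quad \theta=(8\kappa\rho)^{-1/2},\quad \pi_j=2^{j/J}\rho/200,$$
$$K=\lceil4\theta^{-1}\ln(8/\iota)\rceil,\qquad n_0=\lceil\log_J(10^3\kappa/(\iota\theta))\rceil .$$
Then $\sum_{j<J}\pi_j=1$, and
$$\frac{138}J\le\rho\le\frac{200}J,\qquad \frac J{1600\kappa}\le\theta^2\le\frac J{1100\kappa}<1.\tag{3}$$

> **Algorithm 2 (SADA).** For $k=0,\dots,T-1$ set $(x^{k+1},y^{k+1})=\mathsf{Stage}(x^k,y^k)$. Return $(x^k,y^k)$ for a uniformly random $k<T$.
>
> **Stage**$(w,\bar y)$. Set $v=\bar y$ and repeat the following three steps $K$ times. Then return $(\mathsf{Track}(w,\bar y),\bar y)$.
>
> 1. Set $\tilde v=(1-\theta)v+\theta\bar y$ and $y_0=(1-\theta)\bar y+\theta\tilde v$.
> 2. Run $\mathsf{Pass}(w,\mathsf{Track}(w,y_0),y_0,(1-\theta)\bar y+\theta\mathcal Y)$.
> 3. Set $v\leftarrow(y_J-(1-\theta)\bar y)/\theta$, and then $\bar y\leftarrow\sum_{j<J}\pi_jy_{j+1}$.
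>
> **Track**$(w,y)$. Start at $x=w$. Replace $x$, $n_0$ times, by the iterate $x_J$ of $\mathsf{Pass}(w,x,y,\{y\})$. Return $x$.
>
> **Pass**$(w,x_0,y_0,\mathcal Y')$. Call $u_0=(x_0,y_0)$ the *anchor*.
>
> 1. In the first pass and every $q$-th pass after it, set $\tilde g=\int g_{u_0}\,dQ$, where $Q$ is a fresh draw from Lemma 2 below. In other passes, let $u_0'$ be the previous anchor. Add to the previous $\tilde g$ the average of $g_{u_0}-g_{u_0'}$ over $\lceil q(1+\kappa\|u_0-u_0'\|^2/\epsilon^2)\rceil$ independent draws from $\hat{\mathbb P}$.
> 2. For $j=0,\dots,J-1$, let $g_j=(g_j^x,g_j^y)$ be $\tilde g$ plus the average of $g_{u_j}-g_{u_0}$ over $96J$ independent draws from $\hat{\mathbb P}$. Set
> $$x_{j+1}=w-\tfrac12\operatorname{proj}_{\{\|\cdot\|\le L\}}(g_j^x),\qquad y_{j+1}=\operatorname{proj}_{\mathcal Y'}\frac{200y_j+\rho y_0+g_j^y}{200+\rho}.$$

We work under the following assumptions.

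**Assumption 1.** The set $\mathcal Y$ has diameter at most $D$ and contains the ball of radius $r$ around $y^0$. Moreover,
$$\big[\Phi(x^0)-\inf\Phi\big]+\big[\Phi(x^0)-\mathcal L(u^0)\big]+\|\nabla_x\mathcal L(u^0)\|^2/\ell\le\Delta .$$

**Assumption 2.** The gradient $\nabla l$ is $\beta$-Lipschitz on $\mathbb R^n\times\mathcal Y\times\mathbb R^d$. For some integer $s\ge1$, its $(s-1)$-th derivative in $z$ is $\beta_s$-Lipschitz in $z$.

**Assumption 3.** On $\mathbb R^n\times\mathcal Y$ we have $\|\nabla_x\mathcal L\|\le L$ and $\|\mathbb E_{z\sim\mathcal D(u)}\nabla_zl(u,z)\|\le L_1$.

**Assumption 4.** $\mathcal D(u)$ is the law of $\psi(u)+\xi$. Here $\psi$ is affine with linear part $W$, $\|W\|\le L_0$, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^{2s}\le\sigma^{2s}$.

Define
$$c_0=\sqrt{1+L_0^2},\qquad \ell=2c_0^2\beta,\qquad \Sigma=c_0\beta_s\sigma^s .$$
Then $\mathcal L$ is $\ell/2$-smooth and $\nabla\mathcal L=\mathbb E[\nabla_ul+W^\top\nabla_zl]$.

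The ball in Assumption 1 exists after passing to the affine hull of $\mathcal Y$ and choosing $y^0$ in the interior. Assumption 3 follows from Assumptions 2 and 3 of [7]. For $s=1$, Assumption 4 is the location-scale model with finite variance, and Assumption 2 says only that $\nabla l$ is Lipschitz. Gao and Liu take $l$ to be smooth and note that this yields smoothness of $\mathcal L$, but their proofs use only the latter. We use the former, and Remark 1 covers the weaker reading.

We regard the noise of the first, second and later deployments as drawn in advance. Let $\mathcal F$ be the $\sigma$-field that it generates. The random choices in Algorithm 2 use randomness independent of $\mathcal F$.

**Lemma 1.** *Let $\nu_0>0$ and $R\ge r$. Suppose all visited points lie in $\mathcal U=\{u\in\mathbb R^n\times\mathcal Y:\|u-u^0\|\le R\}$. Set*
$$\Lambda=\ln(e+R/r+\ell R/\nu_0),\qquad M=\big\lceil p\Lambda(\ell^2+L_1^2/r^2)\sigma^2/\nu_0^2\big\rceil .$$
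*Then there are at most $Cp\Lambda$ deployments. There is an $\mathcal F$-measurable $\nu$ with $\mathbb E\nu^2\le C\nu_0^2$ such that, for all visits $u,u'$ and all $\zeta$,*
$$\Big\|\int g_u\,d\hat{\mathbb P}-\nabla\mathcal L(u)\Big\|\le\nu,\qquad \|g_u(\zeta)-g_{u'}(\zeta)\|\le\ell\|u-u'\|+\nu .$$

*Proof.* See Appendix A.1. ∎

**Lemma 2.** *From $\hat{\mathbb P}$ and $N$ alone one can construct a random probability measure $Q$ with at most $CN$ atoms and mean $\hat{\mathbb P}$. For every visit $u$, the variance of $\int g_u\,dQ$ over the draw of $Q$ is at most an $\mathcal F$-measurable $V_N$, where $\mathbb EV_N\le C\Sigma^2N^{-1-2s/d}$.*

*Proof.* See Appendix A.2. ∎

## 3 Convergence analysis of SADA

### 3.1 Nonconvex-strongly concave SMDD

**Assumption 5.** $\mathcal L(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$ for every $x$. We put $\kappa=\ell/\mu$.

Individual losses $l(x,\cdot,z)$ need not be concave. We use both stationarity measures of [7]. Let $\Phi_{1/2\ell}(w)=\min_x\{\Phi(x)+\ell\|x-w\|^2\}$.

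**Definition 1.** A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon^2$. It is *Moreau $\epsilon$-stationary* if $\mathbb E\|\nabla\Phi_{1/2\ell}(\bar x)\|^2\le\epsilon^2$.

In the lemmas and proofs of this subsection, $\ell=1$. For a center $w$, let
$$\Psi_w(y)=\min_x\{\mathcal L(x,y)+\|x-w\|^2\},$$
with minimizer $\hat x(y)$. The function in braces is 1-strongly convex in $x$ and $\mu$-strongly concave in $y$, so it has a unique saddle point $(x^\star,y^\star)$. Thus $P(w):=\Phi_{1/2}(w)=\Psi_w(y^\star)$ and $\nabla P(w)=2(w-x^\star)$. Write $G_w(y)=P(w)-\Psi_w(y)$.

The first lemma collects the properties of this subproblem.

**Lemma 3.**

(a) *The map $\hat x$ is 1-Lipschitz, and $2G_w(y)\ge\max\{\mu\|y-y^\star\|^2,\|\hat x(y)-x^\star\|^2\}$.*

(b) *For all $x$ and all $y,y',y^+\in\mathcal Y$,*
$$\Psi_w(y')-\Psi_w(y^+)\le\langle\nabla_y\mathcal L(x,y),y'-y^+\rangle+\|y^+-y\|^2+2\|x-\hat x(y)\|^2 .$$

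(c) *For all $w'$,*
$$P(w')\le P(w)-\|w-x^\star\|^2+\|w'-x^\star\|^2,\qquad G_{w'}(y)\le3G_w(y)+3\|w'-w\|^2.$$

*Proof.* See Appendix B.1. ∎

The second lemma analyzes one stage. Say that the estimates have *error $(B,V)$* if in every pass $g_j-\nabla\mathcal L(u_j)=b_j+\eta+\eta_j$, where
$$\mathbb E\|b_j\|^2\le B,\qquad\mathbb E\|\eta\|^2\le V,\qquad \mathbb E\|\eta_j\|^2\le\frac{\mathbb E\|u_j-u_0\|^2+B+V}{48J}.\tag{4}$$
Here $\eta$ must be centered given the history before the pass, and $\eta_j$ must be centered given the history before step $j$. Put
$$\mathcal E=\kappa(B+\theta V).$$
The factor $\theta$ in front of $V$ is the gain from redrawing the quadrature.

**Lemma 4.** *Suppose the estimates have error $(B,V)$. Let $(w^+,y^+)=\mathsf{Stage}(w,y)$, with possibly random input. Put $G=\mathbb EG_w(y)$ and $X=\mathbb E\|w-x^\star\|^2$. Then*
$$\mathbb E\big[G_w(y^+)+\|w^+-x^\star\|^2\big]\le\iota(G+X)+C\mathcal E.$$
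*The input, the output and every anchor of the stage have mean squared distance at most $C\kappa(G+X+\mathcal E)$ from $(x^\star,y^\star)$.*

*Proof.* See Appendix B.2. ∎

**Theorem 1.** *Let Assumptions 1–5 hold, and let $0<\epsilon\le\min\{\Sigma,\sqrt{\ell\Delta}\}$.*

(a) *SADA finds a Moreau $\epsilon$-stationary point with an expected number of gradient evaluations at most*
$$C\Big(\frac{\ell\Delta}{\epsilon^2}\,\mathcal S+N_1\Big).$$

(b) *One further stage gives an $\epsilon$-stationary point. It costs at most $C\sqrt\kappa\,\ln(2\kappa)\,(\kappa^3\Sigma^2/\epsilon^2)^{d/(d+2s)}$ evaluations.*

*The deployments and their sample size are given by Lemma 1 with $R=D+CL\Delta/\epsilon^2$. One takes $\nu_0^2=c\epsilon^2/\kappa$ in (a) and $\nu_0^2=c\epsilon^2/\kappa^3$ in (b).*

*Proof.* It suffices to reach mean square $C\epsilon^2$ and then rescale $\epsilon$. Take
$$T=\lceil\Delta/\epsilon^2\rceil,\quad N=\lceil\min\{N_1,N_2\}\rceil,\quad q=\lceil\sqrt N/\kappa\rceil,\quad\iota=1/36,\quad \nu_0^2\le\epsilon^2/\kappa .$$
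Every $x$-iterate of a stage lies within $L/2$ of its center. Hence Lemma 1 applies with $R=D+(T+1)L$.

*Errors.* Condition on $\mathcal F$. Let $\eta_j$ be the sampling error of the average of $96J$ differences. By Lemma 1 it satisfies (4) whenever $B\ge\nu^2$.

If $q=1$, take $\eta=\tilde g-\int g_{u_0}d\hat{\mathbb P}$. The error is then $(\nu^2,V_N)$.

If $q>1$, each recursive update of $\tilde g$ adds a martingale increment of variance at most $2(\epsilon^2/\kappa+\nu^2)/q$. Take $\eta=0$ and count the error of $\tilde g$ in $b_j$. The error is then $(C(\nu^2+V_N+\epsilon^2/\kappa),0)$. In this case $J\ge\kappa$, so $\theta\ge1/40$.

In both cases $\mathcal E\le C(\kappa\nu^2+\kappa\theta V_N+\epsilon^2)$. By (3), $\theta\le C\min\{1,N^{1/4}/\sqrt\kappa\}$. Lemmas 1 and 2 therefore give
$$\mathbb E\mathcal E\le C\epsilon^2+C\Sigma^2\min\big\{\kappa N^{-1-2s/d},\ \sqrt\kappa N^{-3/4-2s/d}\big\}\le C\epsilon^2.$$
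We apply Lemma 4 conditionally on $\mathcal F$ and then take full expectations.

*Descent.* Let $G_k,X_k$ be the quantities of Lemma 4 at stage $k$, and let $P_k=\mathbb EP(x^k)$. With $S_k=(G_k+X_k)/36+C\epsilon^2$, Lemmas 3(c) and 4 give
$$P_{k+1}\le P_k-X_k+S_k,\qquad G_{k+1}\le6X_k+6S_k.$$
Consequently
$$P_{k+1}+\tfrac1{12}G_{k+1}\le P_k+\tfrac1{12}G_k-\tfrac1{24}(G_k+X_k)+C\epsilon^2 .$$
We have $\inf\Phi\le P\le\Phi$. Strong convexity gives $G_0\le\Phi(x^0)-\mathcal L(u^0)+\frac12\|\nabla_x\mathcal L(u^0)\|^2$. Summing over $k$,
$$\sum_{k<T}(G_k+X_k)\le24\Delta+CT\epsilon^2\le CT\epsilon^2.\tag{5}$$
Since $\mathbb E\|\nabla P(x^k)\|^2=4X_k$, this proves the accuracy claim in (a).

*Cost.* As $\epsilon\le\Sigma$, we have $J\ge\max\{2,\kappa^c\}$, and so $n_0\le C$.

If $q=1$, a stage has at most $C/\theta\le C\sqrt\kappa N^{-1/4}$ passes. Each costs at most $C(N+J^2)\le CN$. The total is at most $CT\sqrt\kappa N^{3/4}$.

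If $q>1$, a stage has at most $C$ passes. The inner steps cost at most $CT\kappa^2$ in total, and the quadratures cost at most $CN(1+T/q)$. By the last claim of Lemma 4 and (5), the expected squared distances between consecutive anchors sum to at most $C\kappa T\epsilon^2$. The recursive updates therefore have expected cost at most $CqT\kappa^2$. The total is at most $C(T\kappa\sqrt N+N)$.

Finally, $q=1$ exactly when $\sqrt\kappa N^{3/4}\le\kappa\sqrt N$. This proves (a).

*Part (b).* Let $\nu_0^2=\epsilon^2/\kappa^3$. Run one more stage from the returned pair $(w,y)$, with
$$q=1,\qquad\iota=\kappa^{-2},\qquad N=\big\lceil(\kappa^3\Sigma^2/\epsilon^2)^{d/(d+2s)}\big\rceil .$$
Now $\mathbb E\mathcal E\le C\epsilon^2/\kappa^2$. Lemma 4 and (5) give $\mathbb E\|w^+-x^\star\|^2\le C\epsilon^2/\kappa^2$. The gradient of $\Phi$ is $2\kappa$-Lipschitz [15, Lemma 4.3], and $\nabla\Phi(x^\star)=2(w-x^\star)$. Hence $\mathbb E\|\nabla\Phi(w^+)\|^2\le C\epsilon^2$. This stage has at most $C\sqrt\kappa\ln(2\kappa)$ passes, each of cost at most $CN$. ∎

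For fixed problem parameters, both additive terms are $o(\epsilon^{-2})$. The cost is then $\mathcal O((\sqrt\kappa/\epsilon)^{2+d/(d+2s)})$, which is $\mathcal O(\epsilon^{-7/3})$ for $d=s=1$. If the assumptions hold for every $s$, it is $\mathcal O(\epsilon^{-(2+\delta)})$ for every $\delta>0$. The sample count in (b) is $\tilde{\mathcal O}(p^2\kappa^3\epsilon^{-2})$. We do not claim that its dependence on $p$ and $\kappa$, or the additive cost in (b), is optimal.

**Remark 1.** Suppose only that $\mathcal L$ is $\ell$-smooth and that $\nabla l$ has bounded variance, as in the numbered assumptions of [7]. Keep Assumptions 1, 3, 5, and Assumption 4 with $s=1$. Take $J=2$, and compute each $g_j$ from $\hat W$ and $\Theta(\sqrt\kappa\,\epsilon^{-2})$ fresh samples at $u_j$. Then (4) holds with $B=L_1^2\|\hat W-W\|^2$ and $V=\mathcal O(\epsilon^2/\sqrt\kappa)$, and $n_0=\mathcal O(\ln2\kappa)$. The same proof gives $\mathcal O(\kappa\ln(2\kappa)\,\epsilon^{-4})$ evaluations as $\epsilon\to0$.

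### 3.2 Nonconvex-concave SMDD

**Assumption 6.** $\mathcal L(x,\cdot)$ is concave on $\mathcal Y$ for every $x$.

**Theorem 2.** *Let Assumptions 1–4 and 6 hold. For all sufficiently small $\epsilon$, SADA applied to a regularized objective finds a Moreau $\epsilon$-stationary point with at most*
$$C\,\frac{\ell^2D\Delta}{\epsilon^3}\Big(\frac{\ell D\Sigma^2}{\epsilon^3}\Big)^{\frac{3d}{3d+8s}}\tag{6}$$
*gradient evaluations. It uses $\tilde{\mathcal O}(p^2\epsilon^{-4})$ samples and $\mathcal O(p\log(1/\epsilon))$ deployments.*

*Proof.* Put $\mu=\epsilon^2/(8\ell D^2)$, and replace $\mathcal L$ by $\mathcal L-\frac\mu2\|y-y^0\|^2$. The new objective is $\ell$-smooth and has initial gap at most $2\Delta$. We add the gradient of the regularizer to each $g_j$ exactly, so the estimation errors are unchanged.

Its primal function $\Phi^\mu$ satisfies $0\le\Phi-\Phi^\mu\le\mu D^2/2$. At a common center, both proximal objectives are $\ell$-strongly convex. Their minimizers therefore have squared distance at most $\mu D^2/(2\ell)$. It follows that $\|\nabla\Phi_{1/2\ell}-\nabla\Phi^\mu_{1/2\ell}\|\le\epsilon/2$.

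Apply Theorem 1(a) with accuracy $\epsilon/2$ and $\kappa=8\ell^2D^2/\epsilon^2$. Since $N_2=o(\kappa^2)$, we have $q=1$. The cost is at most $CT\sqrt\kappa N_2^{3/4}$, which is (6). ∎

For $d=s=1$, (6) is $\mathcal O(\epsilon^{-42/11})$. Treating the quadrature error as a bias would require $N=N_1$. That would give the exponent $3+3d/(d+2s)$, which is larger for every $d$ and $s$.

## 4 Lower bounds

Here $u^0=0$ and $L_0=0$, so $\ell=2\beta$ and $\Sigma=\beta_s\sigma^s$.

**Definition 2.** An algorithm is *zero-respecting* if each gradient query $(x,y)\in\mathbb R^n\times\mathcal Y$, and the output, is supported on coordinates where some earlier value of $\nabla_ul$ was nonzero. It may be randomized, know $\mathcal D$, and choose $z\in\mathbb R^d$ freely.

The same support restriction is used in [21, 24]. SADA satisfies it on the instances below, because $\hat W=0$ and $\mathcal Y$ is invariant under sign changes of coordinates. We do not prove a lower bound for other algorithms.

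**A scalar chain.** Fix a smooth nondecreasing function $a$ with $a=0$ on $(-\infty,1]$ and $a=1$ on $[2,\infty)$. Put $\chi=1-a$ and $H(t)=\int_0^ta$. Fix a smooth nondecreasing $b\ge0$ with $b'=1$ on $[-2,2]$ and $b'=0$ outside $[-3,3]$. With the convention $x_0=2$, let
$$h(x)=\sum_{t=1}^T\big[H(-x_t)-a(x_{t-1})b(x_t)\big].$$
Then $h\ge-CT$, $\|\nabla^2h\|\le C$ and $-C\le\partial_th\le0$. Also $\partial_th=0$ if $x_t\ge3$. At the first index with $x_t<2$ we have $\partial_th\le-1$. Thus
$$x_T<2\ \Longrightarrow\ \|\nabla h(x)\|\ge1.\tag{7}$$

**Blocks.** Let $N$ be even. A *block* is a scalar or a vector in $\mathbb R^N$, and the latter is called *wide*. For a block $v\in\mathbb R^k$ put
$$\tau(v)=k^{-1/2}\textstyle\sum_iv_i,\quad\langle v\rangle=\sqrt{1+\|v\|^2},\quad\omega(v)=\sqrt{\langle v\rangle^2-\tau(v)^2},\quad\varphi=\tau-\omega .$$
The function $\omega$ is convex, with gradient and Hessian bounded by 1. A wide block is *sparse* if at least half of its entries vanish. In that case $\tau^2<\langle v\rangle^2/2$, so $\varphi<0$.

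Consider a function $F$ of an ordered list of blocks. Assume that all wide blocks and their immediate predecessors belong to $y$. For a wide block $v$, let $\varphi^-$ be the value of $\varphi$ at its predecessor, or 2 if there is none.

We call $F$ a *block chain* if there is a function $\mathsf p$ on $\mathbb R^2\times[1,\infty)$ with the following properties.

1. The function $\mathsf p$ and its first two derivatives are bounded by $C$, and $\mathsf p(t,0,1)=0$ for $t<0$.
2. Suppose a wide block $v$ is sparse and all later blocks vanish. Then $\nabla F$ vanishes on the later blocks, and
$$\partial F/\partial v_i=N^{-1/2}\,\mathsf p(\varphi^-,\tau(v),\langle v\rangle)\quad\text{whenever }v_i=0.\tag{8}$$

**The data.** Let $\varrho=\sigma N^{-1/d}/4$. By comparison of volumes, the ball of radius $\sigma/2$ in $\mathbb R^d$ contains points $z_1,\dots,z_N$ at mutual distances at least $2\varrho$. Let $\mathcal D$ be uniform on them. Put $\vartheta_i(z)=\chi(2\|z-z_i\|^2/\varrho^2)$. At each $z$, at most one $\vartheta_i$ is nonzero.

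The first lemma makes each wide block cost $N/2$ queries without changing the expected loss.

**Lemma 5.** *Let $F$ be a block chain with $k$ wide blocks. There are $C^1$ functions $E_1,\dots,E_N$ of $y$, with $|E_i|$, $\|\nabla E_i\|$ and $\operatorname{Lip}(\nabla E_i)$ at most $C$, such that*
$$\tilde l(u,z)=F(u)+\sum_{i=1}^N\big(\sqrt N\,\vartheta_i(z)-N^{-1/2}\big)E_i(y)\tag{9}$$
*has mean $F$ and has the following property. After fewer than $kN/2$ zero-respecting queries, every permitted point has a sparse last wide block and vanishes on all later blocks.*

*Proof.* See Appendix C.1. ∎

The second lemma realizes $h$ as a primal function, with $K$ wide blocks in front of each coordinate.

**Lemma 6.** *For integers $K,T\ge1$ there are a block chain $F(x,y)$ with $KT$ wide blocks and last block $x_T$, and a compact convex set $\mathcal Y$ of diameter at most $CK^{3/2}$, such that:*

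(a) *$F(x,\cdot)$ is $(100K^2)^{-1}$-strongly concave, and $\max_{\mathcal Y}F(x,\cdot)=\varsigma Kh(x)$ for an absolute constant $\varsigma>0$.*

(b) *On $\mathbb R^T\times\mathcal Y$, $\nabla F$ is Lipschitz. The constant is $CK$ in the $xx$ block and $C$ in the other blocks. Also $\|\nabla_xF\|\le CK\sqrt T$.*

(c) *$\nabla_xF(0,0)=0$ and $\max_{\mathcal Y}F(0,\cdot)-F(0,0)\le CK$.*

*Proof.* See Appendix C.2. ∎

**Theorem 3.** *Suppose that*
$$\kappa\ge16,\qquad\beta_s\sigma^{s-1}\le\beta,\qquad\epsilon\le c\Sigma,\qquad\ell\Delta/\epsilon^2\ge C\max\{1,\sqrt{N_1}/\kappa\}.$$
*There is an instance satisfying Assumptions 1–5, for suitable $n,m,D,L,r$, with the following property. Every zero-respecting algorithm that makes fewer than $c\,\ell\Delta\epsilon^{-2}\mathcal S$ queries returns $\bar x$ with $\|\nabla\Phi(\bar x)\|\ge3\epsilon$ and $\|\nabla\Phi_{1/2\ell}(\bar x)\|\ge2\epsilon$. If $N_2\le c\kappa^2$, one can take $D\le C\epsilon\sqrt\kappa/\ell$ and $L\le C\sqrt{\ell\Delta}$.*

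*Proof.* We use $l(x,y,z)=\alpha\lambda\,\tilde l(x/\lambda_x,y/\lambda,z)$ and scale $\mathcal Y$ by $\lambda$. For a large constant $C_1$, we arrange that
$$C_1\alpha\sqrt N\le\beta\lambda\le\beta_s\varrho^s=4^{-s}\Sigma N^{-s/d}.\tag{10}$$
This implies $\lambda\le\varrho$. After scaling, the gradient of the sum in (9) has Lipschitz constant at most
$$C\alpha\sqrt N(\lambda^{-1}+\varrho^{-1}+\lambda\varrho^{-2})\le\beta/4 .$$
Its $s$-th derivative in $z$ is bounded by $C\alpha\sqrt N\varrho^{-s}(1+\lambda/\varrho)\le\beta_s$. Also $\nabla_zl=0$ at every $z_i$, and Assumption 4 holds. It remains to check the scaled mean.

In both cases below, $\nabla\Phi$ is $\ell$-Lipschitz. This gives $\|\nabla\Phi\|\le\frac32\|\nabla\Phi_{1/2\ell}\|$, so it suffices to bound $\|\nabla\Phi\|$ from below.

*Case 1: $\sqrt{N_2}\le\kappa/(200C_1)$.* Let $N$ be the largest even integer not exceeding $cN_2$. Take $F$ from Lemma 6, with
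$$K=\Big\lfloor\sqrt{\frac{\kappa}{200C_1\sqrt N}}\Big\rfloor,\quad\alpha=\frac{3\epsilon}{\varsigma\sqrt KN^{1/4}},\quad\lambda=\frac{C_1\alpha\sqrt N}\beta,\quad\lambda_x=\frac{C_1\alpha\sqrt KN^{1/4}}\beta .$$
The numbers $\alpha\lambda K/\lambda_x^2$, $\alpha/\lambda_x$ and $\alpha/\lambda$ are at most $\beta/C_1$. By Lemma 6, the scaled mean and $\Phi$ are therefore $\beta/2$-smooth. The modulus of strong concavity is $\alpha/(100\lambda K^2)\ge\mu$. Since $\beta\lambda\le C\epsilon N^{3/8}\kappa^{-1/4}$, condition (10) holds when $c$ is small.

We have $\alpha\lambda K\le C\epsilon^2/\ell$, so $T=\lfloor c\ell\Delta/\epsilon^2\rfloor$ satisfies Assumption 1. The diameter is at most $C\lambda K^{3/2}\le C\epsilon\sqrt\kappa/\ell$, and $L\le C\epsilon\sqrt T$.

Fewer than $TKN/2$ queries leave $\bar x_T=0$. Then (7) gives $\|\nabla\Phi(\bar x)\|\ge\varsigma\alpha\lambda K/\lambda_x=3\epsilon$. Finally, $TKN\ge c\,\ell\Delta\epsilon^{-2}\sqrt\kappa N_2^{3/4}$.

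*Case 2: $\sqrt{N_2}>\kappa/(200C_1)$.* The identity $(N_1/\kappa^2)^{1+2s/d}=(N_2/\kappa^2)^{3/4+2s/d}$ shows that $N_1\ge c\kappa^2$. On $T$ wide blocks define
$$\bar h(y)=h(\varphi(y_1),\dots,\varphi(y_T)).$$
This is a block chain, by Appendix C.3, and $\|\nabla^2\bar h\|\le C$. The derivative of $\varphi$ along $\mathbf 1/\sqrt N$ is 1. So (7) gives $\|\nabla\bar h(y)\|\ge1$ whenever $y_T$ is sparse. Moreover $\langle\nabla\varphi(v),v\rangle=\varphi+1/\omega$, and hence
$$\langle\nabla\bar h(y),y\rangle\ge-CT.\tag{11}$$

Choose $\bar R=\Theta(T)$ with $\bar R\ge1$, so that the right side of (11) is at least $-\bar R/8$. Let $\mathbb B$ be the ball of radius $\bar R$ around 0, and let $\bar\mu\ge\max\{1,\sup\|\nabla^2\bar h\|\}$. Apply Lemma 5 to $\bar h$, take $\mathcal Y=2\mathbb B$, and add to $\tilde l$ the coupling
$$-\bar\mu\|y-x\|^2+\bar\mu\operatorname{dist}^2(x,\mathbb B).$$
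The coupling reveals no index at which both $x$ and $y$ vanish. Hence fewer than $TN/2$ queries leave the last block of $x$ sparse.

Let $\bar\Phi$ be the unscaled primal function, $y^*$ the inner maximizer, and $x'=\operatorname{proj}_{\mathbb B}x$. Then $\bar\Phi(x)\ge\bar h(x')\ge-CT$ and $\bar\Phi(0)\le\bar h(0)+1\le1$. Also $\nabla\bar\Phi(x)=2\bar\mu(y^*-x')$. This is $6\bar\mu$-Lipschitz, because $y^*$ is 2-Lipschitz in $x$.

Suppose $\|\nabla\bar\Phi(x)\|\le1/4$. Then $\|y^*-x'\|\le1/(8\bar\mu)$, so $y^*$ is interior and $\nabla\bar h(y^*)=2\bar\mu(y^*-x)$. Consequently
$$\|\nabla\bar h(x')+2\bar\mu(x-x')\|\le3/8 .$$
If $x\ne x'$, take the inner product with $x'/\bar R$ and use (11). This gives $2\bar\mu\|x-x'\|\le1/2$. In either case $\|\nabla\bar h(x')\|\le7/8$, so the last block of $x$ is not sparse.

Now take
$$\alpha=12\epsilon\sqrt{32/\kappa},\quad\lambda=C_2\alpha\sqrt{N_1}/\beta,\quad\lambda_x=\lambda\sqrt{32/\kappa},\quad\bar\mu=\mu\lambda/\alpha .$$
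Since $N_1\ge c\kappa^2$, a large $C_2\ge C_1$ makes $\bar\mu$ admissible. The scaled coupling has smoothness at most $2\mu+\mu\kappa/8\le\beta/2$, and the scaled $\bar h$ has smoothness at most $\beta/4$. The mean is $\mu$-strongly concave. Its $x$-gradient is bounded on the domain and vanishes at the origin. The function $\Phi$ is $3\ell/16$-smooth.

We have $\beta\lambda\le C\Sigma N_1^{-s/d}$. So (10) holds for the largest even $N\le cN_1$. Assumption 1 holds with $T=\lfloor c\Delta/(\alpha\lambda)\rfloor\ge1$. Fewer than $TN/2$ queries give $\|\nabla\Phi(\bar x)\|\ge\alpha\lambda/(4\lambda_x)=3\epsilon$. Finally, $TN\ge c\,\ell\Delta\epsilon^{-2}\kappa\sqrt{N_1}$. ∎

Under the hypotheses of Theorem 3, the additive term in Theorem 1(a) is either absent ($q=1$) or dominated by the leading term. The two theorems then agree up to a factor depending only on $(d,s)$. Thus the rate is optimal among bounds that are uniform in $n,m,D,L$. For $s=1$, the condition on $\beta_s$ holds with $\beta_1=\beta$.

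For the concave case, fix $D$ and choose $\kappa=c(\ell D/\epsilon)^2$. For small $\epsilon$, Case 1 applies and gives diameter at most $D$, with $L$ bounded independently of $\epsilon$. The resulting lower bound is a constant multiple of (6). So Theorem 2 is also optimal for zero-respecting algorithms.

# Appendix

## A Proof of Lemmas in Section 2

### A.1 Proof of Lemma 1

Initially $\det\Gamma=1$, and every further deployment at least doubles it. After $t(p+1)$ further deployments, comparing the determinant with the trace gives $2^t\le(1+t)(1+R^2/r^2)$. Hence the number of deployments is at most a deterministic $k_0\le Cp\Lambda$.

Let $\bar\xi_k$ be the mean noise of deployment $k$, and put $E^2=\sum_{k\le k_0}\|\bar\xi_k\|^2$. Then $\mathbb EE^2\le k_0\sigma^2/M$. At a visit $u$, the weights $\gamma_{u'}=\phi(u')^\top\Gamma^{-1}\phi(u)$ satisfy $\sum\gamma_{u'}\phi(u')=\phi(u)$ and $\sum\gamma_{u'}^2\le1$. Since $\psi$ is linear in $\phi$, it follows that $\|\hat\psi-\psi(u)\|\le E$. Nonexpansiveness of the projection gives $\mathbb E\|\hat W-W\|^2\le2p\sigma^2/(r^2M)$.

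Let $\xi_1,\dots,\xi_M$ be the noise at $u^0$. Put $f(u,\xi)=\nabla l(u,\psi(u)+\xi)$ and
$$Z=\sup_{u\in\mathcal U}\Big\|\frac1M\sum_if(u,\xi_i)-\mathbb Ef(u,\xi)\Big\| .$$
Take a $(\nu_0/\ell)$-net of $\mathcal U$ with at most $(1+2\ell R/\nu_0)^p$ points. Since $f$ is $c_0\beta$-Lipschitz in $u$, restricting to the net changes $c_0Z$ by at most $\nu_0$.

Symmetrize with independent copies $\xi_i'$ and signs $\varepsilon_i$. The vectors $a_i=f(u,\xi_i)-f(u,\xi_i')$ satisfy $\|a_i\|\le\beta\|\xi_i-\xi_i'\|$ for every $u$. For fixed vectors in a Hilbert space, [20, Theorem 3.5] gives
$$\Pr\Big(\Big\|\sum\varepsilon_ia_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum\|a_i\|^2}\Big).$$
A union bound and integration yield $c_0^2\,\mathbb EZ^2\le C(\nu_0^2+\ell^2\sigma^2p\Lambda/M)$.

Set $\nu=\ell E+c_0Z+L_1\|\hat W-W\|$. Then $\mathbb E\nu^2\le C\nu_0^2$. The point $\hat\psi+\xi_i-\bar\xi_1$ lies within $2E$ of $\psi(u)+\xi_i$, and $\|[I,\hat W^\top]\|\le c_0$. Together with Assumption 3, this proves the first inequality. The second follows from
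$$\|g_u(\zeta)-g_{u'}(\zeta)\|\le c_0\beta\,(c_0\|u-u'\|+2E).\qquad∎$$

### A.2 Proof of Lemma 2

Let $\hat\sigma^{2s}=\int\|\zeta\|^{2s}d\hat{\mathbb P}$. Minkowski's inequality gives $\mathbb E\hat\sigma^{2s}\le(2\sigma)^{2s}$. We may assume $\hat\sigma>0$. We first write $\hat{\mathbb P}=\sum_im_iP_i$, using at most $8N$ probability measures $P_i$ with centers $o_i$, so that
$$\sum_im_i^2\int\|\zeta-o_i\|^{2s}dP_i\le C\hat\sigma^{2s}N^{-1-2s/d}.\tag{12}$$

Shell 0 is $\{\|\zeta\|\le\hat\sigma\}$. For $1\le k\le2\log_2N$, shell $k$ is $\{2^{k-1}\hat\sigma<\|\zeta\|\le2^k\hat\sigma\}$. Its mass $p_k$ is at most $C4^{-sk}$. Put $n_k'=2^{-k/2}N\ge1$.

Partition each shell of positive mass into at most $n_k'$ cells, each contained in a ball of radius $3\cdot2^k\hat\sigma(n_k')^{-1/d}$. Split the measure on a cell of mass $m'$ into $\lceil m'n_k'/p_k\rceil$ equal parts. This gives at most $2n_k'$ parts, each of mass at most $p_k/n_k'$. Their contribution to (12) is at most
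$$Cp_k^2\,4^{sk}\hat\sigma^{2s}(n_k')^{-1-2s/d}\le C2^{-k/2}\hat\sigma^{2s}N^{-1-2s/d}.$$
The remaining mass is at most $CN^{-4s}$. It forms one part with center 0, which contributes at most $CN^{-4s}\hat\sigma^{2s}$. Summing proves (12).

Consider the probability measures on the finite support of $P_i$ that share its moments of degree less than $s$. They form a polytope whose vertices have at most $\binom{d+s-1}d$ atoms. Write $P_i$ as a mixture of vertices and draw a vertex $Q_i$ from this mixture, independently over $i$. For $s=1$ this is a single draw from $P_i$. Set $Q=\sum_im_iQ_i$.

The difference $Q_i-P_i$ annihilates the Taylor polynomial of $g_u$ of degree $s-1$ at $o_i$. The remainder has norm at most $c_0\beta_s\|\zeta-o_i\|^s$. By Jensen's inequality, the variance of $\int g_u\,dQ_i$ is at most $c_0^2\beta_s^2\int\|\zeta-o_i\|^{2s}dP_i$. Independence and (12) complete the proof. ∎

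## B Proof of Lemmas in Section 3

### B.1 Proof of Lemma 3

(a) The identity $\hat x(y)=w-\frac12\nabla_x\mathcal L(\hat x(y),y)$ shows that $\hat x$ is 1-Lipschitz. The first bound on $G_w$ holds because $\Psi_w$ is $\mu$-strongly concave. The second follows from $P(w)\ge\mathcal L(x^\star,y)+\|x^\star-w\|^2$ and strong convexity in $x$.

(b) Write $\hat x=\hat x(y)$. Bound $\mathcal L(\hat x+k,y+\delta)$ from below by smoothness at $(\hat x,y)$, and add $\|\hat x+k-w-e\|^2$. Since $\|k-e\|^2-\frac12\|k\|^2\ge-\|e\|^2$, minimizing over $k$ gives
$$\Psi_{w+e}(y+\delta)\ge\Psi_w(y)+\langle\nabla_y\mathcal L(\hat x,y),\delta\rangle+2\langle w-\hat x,e\rangle-\tfrac12\|\delta\|^2-\|e\|^2.\tag{13}$$
Concavity in $y$ and 3-smoothness in $x$ give
$$\Psi_w(y')\le\Psi_w(y)+\tfrac32\|x-\hat x\|^2+\langle\nabla_y\mathcal L(x,y),y'-y\rangle.$$
Subtract (13) with $e=0$ and $\delta=y^+-y$. Replacing $\nabla_y\mathcal L(\hat x,y)$ by $\nabla_y\mathcal L(x,y)$ costs at most $\frac12\|x-\hat x\|^2+\frac12\|\delta\|^2$. This proves (b).

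(c) The first claim is the inequality $P(w')\le\Phi(x^\star)+\|x^\star-w'\|^2$. Subtract from it (13) with $\delta=0$ and $e=w'-w$. This gives
$$G_{w'}(y)\le G_w(y)+2\langle\hat x-x^\star,e\rangle+2\|e\|^2 .$$
Young's inequality and (a) give the second claim. ∎

### B.2 Proof of Lemma 4

Put $S=B+V$. By (3), $JS\le C\theta\mathcal E$. Within a pass, write
$$e_j=g_j-\nabla\mathcal L(u_j),\quad A_j=\mathbb E\|x_j-\hat x(y_j)\|^2,\quad Y_j=\mathbb E\|y_j-y_0\|^2,\quad I_j=\mathbb E\|y_{j+1}-y_j\|^2 .$$

*Step 1: tracking.* The projection of $g_j^x$ does not increase its error, because $\|\nabla_x\mathcal L\|\le L$. The identity for $\hat x$ therefore gives
$$\|x_{j+1}-\hat x(y_j)\|\le\tfrac12\|x_j-\hat x(y_j)\|+\tfrac12\|e_j\|.\tag{14}$$
Since $\hat x$ is 1-Lipschitz, $\mathbb E\|u_j-u_0\|^2\le3A_j+3A_0+4Y_j$. By (4),
$$\mathbb E\|\eta_j\|^2\le\frac{A_j+A_0+Y_j+S}{12J},\qquad\mathbb E\|e_j\|^2\le3S+3\,\mathbb E\|\eta_j\|^2.\tag{15}$$
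If $\mathcal Y'=\{y\}$, these bounds and $J\ge2$ give $A_{j+1}\le\frac9{16}A_j+\frac{A_0}{8J}+2S$. Hence
$$A_J\le\big((9/16)^J+\tfrac2{7J}\big)A_0+5S\le A_0/J+5S.$$
After $i$ passes of $\mathsf{Track}(w,y)$ we thus have
$$\mathbb E\|x-\hat x(y)\|^2\le2J^{-i}\big(X+\mathbb E\|y-y^\star\|^2\big)+10S.\tag{16}$$

*Step 2: a general pass.* Put
$$\mathsf A=\sum_{j\le J}A_j,\qquad\mathsf Y=\sum_{j\le J}Y_j,\qquad\mathsf I=\sum_{j<J}I_j,\qquad\mathsf V=\sum_{j<J}\mathbb E\|\eta_j\|^2.$$
By (14), $A_{j+1}\le\frac12A_j+\mathbb E\|e_j\|^2+4I_j$. Summing and using (15),
$$\mathsf A\le2A_0+6JS+6\mathsf V+8\mathsf I,\qquad12\mathsf V\le\mathsf A+A_0+\mathsf Y/J+S .$$
It follows that $\mathsf A\le5A_0+13JS+16\mathsf I+\mathsf Y/J$, and then
$$2\mathsf A+\mathsf V\le11A_0+28JS+34\mathsf I+3\mathsf Y/J.\tag{17}$$

Let $y'\in\mathcal Y'$ be determined before the pass, and put $D_j=\mathbb E\|y_j-y'\|^2$. The point $y_{j+1}$ maximizes $\langle g_j^y,y\rangle-\frac\rho2\|y-y_0\|^2-100\|y-y_j\|^2$ over $\mathcal Y'$. Therefore
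$$\mathbb E\langle g_j^y,y'-y_{j+1}\rangle\le\tfrac\rho2D_0+100D_j-(100+\tfrac\rho2)D_{j+1}-\tfrac\rho2Y_{j+1}-100I_j.$$

Next consider $\mathbb E\langle e_j^y,y_{j+1}-y'\rangle$. By centering, we may replace $y'$ by $y_0$ in the $\eta$ term and by $y_j$ in the $\eta_j$ term. In the $b_j$ term, split $y_{j+1}-y'$ at $y_0$. Young's inequality then gives
$$\mathbb E\langle e_j^y,y_{j+1}-y'\rangle\le\tfrac\rho4Y_{j+1}+\tfrac{2S}\rho+\tfrac14I_j+\mathbb E\|\eta_j\|^2+\sqrt{BD_0}.$$

Insert the last two bounds in Lemma 3(b), multiply by $\pi_j$, and sum over $j<J$. The terms linear in the $D_j$ telescope to $\rho(D_0-D_J)$. Since $\pi_0\le\pi_j\le2\pi_0\le2/J$, the terms in $A_j,\eta_j,I_j,Y_{j+1}$ sum to at most
$$\pi_0\big[2(2\mathsf A+\mathsf V)-98\,\mathsf I-\tfrac\rho4\mathsf Y\big]\le11A_0+56S,$$
by (17) and (3). With $\bar y^+=\sum\pi_jy_{j+1}$, concavity of $\Psi_w$ yields
$$\mathbb E\big[\Psi_w(y')-\Psi_w(\bar y^+)\big]\le\rho(D_0-D_J)+\sqrt{BD_0}+11A_0+CJS.\tag{18}$$

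*Step 3: acceleration.* Consider one repetition in $\mathsf{Stage}$, and mark updated values by $+$. Define
$$U=\mathbb E\big[G_w(\bar y)+\tfrac\mu8\|v-y^\star\|^2\big].$$
By Lemma 3(a), the points $\bar y,v,\tilde v,y_0$ all have mean squared distance at most $8\kappa U$ from $y^\star$.

Take $y'=(1-\theta)\bar y+\theta y^\star$. By concavity, the left side of (18) is at least $\mathbb E[G_w(\bar y^+)-(1-\theta)G_w(\bar y)]$. Since $\rho\theta^2=\mu/8$,
$$\rho D_J=\tfrac\mu8\mathbb E\|v^+-y^\star\|^2,\qquad\rho D_0=\tfrac\mu8\mathbb E\|\tilde v-y^\star\|^2\le(1-\theta)\tfrac\mu8\mathbb E\|v-y^\star\|^2+\tfrac\theta4U .$$
Moreover $\sqrt{BD_0}\le\theta\sqrt{8\kappa BU}\le\frac\theta4U+8\theta\kappa B$. By (16) and the choice of $n_0$,
$$11A_0\le\tfrac\theta4U+0.022\,\iota\theta X+110S .$$
Thus (18) gives
$$U^+\le(1-\tfrac\theta4)U+\tfrac\theta4(0.088\,\iota X+C\mathcal E).$$
Initially $U\le\frac54G$. So $U\le C(G+X+\mathcal E)$ throughout the stage. After $K$ repetitions, $U\le\frac5{32}\iota G+0.088\,\iota X+C\mathcal E$.

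By Lemma 3(a) and (16), the last call of $\mathsf{Track}$ gives
$$\mathbb E\big[G_w(y^+)+\|w^+-x^\star\|^2\big]\le6U+0.004\,\iota X+20S\le\iota(G+X)+C\mathcal E .$$
The claim about distances follows from the bound on $U$, from (16) for $0\le i\le n_0$, and from Lemma 3(a). ∎

## C Proof of Lemmas in Section 4

### C.1 Proof of Lemma 5

*One block.* For a wide block $v$ with $v_i\ne0$, define
$$\tau_i(v)=N^{-1/2}\sum_{k=1}^N\frac{v_k^3}{v_k^2+v_i^2/N}.$$
Put $\tau_i=\tau$ when $v_i=0$. The function $(t,t')\mapsto t^3/(t^2+t'^2)$ is homogeneous of degree one and smooth away from 0. Its gradient is bounded, its Hessian is at most $C/|t'|$, and it differs from $t$ by at most $|t'|/2$. Hence, for $v_i\ne0$,
$$|\tau_i-\tau|\le|v_i|/2,\qquad\|\nabla\tau_i\|\le C,\qquad\|\nabla^2\tau_i\|\le C/|v_i|.\tag{19}$$
Also $\partial\tau_i/\partial v_k=0$ whenever $v_k=0\neq v_i$.

For the $j$-th wide block $v$, put
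$$B_{j,i}=\tanh(v_i)\,\mathsf p(\varphi^-,\tau_i(v),\langle v\rangle).$$
By (19) and $|\tanh v_i|\le\min\{1,|v_i|\}$, this function and its first two derivatives are bounded off the hyperplane $\{v_i=0\}$. Its gradient extends continuously to that hyperplane, with value $\mathsf p(\varphi^-,\tau(v),\langle v\rangle)e_i$. So $B_{j,i}$ is $C^1$ with $C$-Lipschitz gradient.

*Summing over blocks.* The function $B_{j,i}$ depends only on the pair $y_{[j]}$ formed by the block and its predecessor. For $j\ge2$ its value and gradient vanish at 0. Hence $|B_{j,i}|\le C\|y_{[j]}\|^2$ and $\|\nabla B_{j,i}\|\le C\|y_{[j]}\|$.

Let $y_{>j}$ be the part of $y$ after the $j$-th wide block, and define
$$E_i(y)=\sum_j\chi(\|y_{>j}\|^2)\,B_{j,i}(y).$$
The cutoffs and their first two derivatives are bounded. Fix $y$, and let $j_0$ be the first index with $\|y_{>j_0}\|^2\le2$. Terms with $j<j_0$ vanish near $y$, and $\sum_{j\ge j_0+2}\|y_{[j]}\|^2\le4$. Therefore
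$$\sum_{j\ge j_0}\big(|B_{j,i}|+\|\nabla B_{j,i}\|^2\big)\le C.$$
Each block belongs to at most two pairs. So, for every unit vector $e$, the sums over $j\ge j_0$ of $|\langle\nabla B_{j,i},e\rangle|$ and of $|e^\top\nabla^2B_{j,i}\,e|$ are at most $C$. The product rule now bounds $E_i$ and $\nabla E_i$ everywhere, and $\nabla^2E_i$ off finitely many hyperplanes. Since $\nabla E_i$ is continuous, it is $C$-Lipschitz.

*Progress.* The mean of (9) is $F$, because $\mathbb E\vartheta_i=1/N$. Suppose the $j$-th wide block $v$ is sparse and all later blocks vanish. Then:

- The cutoffs have zero partial derivative at every zero coordinate.
- For $j'>j$, both $B_{j',i}$ and its gradient vanish, since the corresponding $\varphi^-$ is negative.
- At a zero entry $v_k$, the derivative of $B_{j,i}$ is $\mathsf p(\varphi^-,\tau,\langle v\rangle)$ if $i=k$, and is 0 otherwise.

By (8), $\nabla_u\tilde l$ vanishes on the later blocks, and at a zero entry
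$$\partial\tilde l/\partial v_k=\sqrt N\,\vartheta_k(z)\,\mathsf p(\varphi^-,\tau,\langle v\rangle).$$
Thus a query reveals at most one new entry of $v$. Grant the algorithm all coordinates before the current wide block, and move to the next wide block once $N/2$ entries have been revealed. Each move takes at least $N/2$ queries, which proves the lemma. ∎

### C.2 Proof of Lemma 6

*A concave path.* Let $y_0,y_{K+1}$ be scalars and let $y_1,\dots,y_K$ be wide blocks. For $\gamma\in[0,\frac12]$ set
$$\mathcal C(y;\gamma)=\gamma y_0-\sum_{j=0}^K\big[\omega(y_j)+H(\varphi(y_j)-\tau(y_{j+1}))\big]-\frac{\|y\|^2}{200K^2}-\frac{y_0^2+y_{K+1}^2}{200K}.$$
The negative of the $j$-th bracket equals $\varphi(y_j)-H(\varphi(y_j)-\tau(y_{j+1}))-\tau(y_j)$. It is concave, because $\varphi$ is concave and $(t,t')\mapsto t-H(t-t')$ is concave and nondecreasing in $t$. Hence $\mathcal C$ is strongly concave.

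Each bracket is nondecreasing in $\omega(y_j)$. So at the maximizer every wide block is a multiple of $\mathbf 1$. Write $t_j=\tau(y_j)$ there. Replacing all $t_j$ by their positive parts does not decrease $\mathcal C$, so $t_j\ge0$.

Put $f_j=a(t_j-1-t_{j+1})$ for $0\le j\le K$, and put $f_{-1}=\gamma$ and $f_{K+1}=0$. Stationarity reads
$$f_{j-1}-f_j=k_jt_j,\qquad k_j=\frac1{100K^2}+\frac{\mathbf 1\{j\in\{0,K+1\}\}}{100K},\qquad\sum_jk_j\le\frac1{20K}.$$
Therefore $f_j\le\frac12$, $t_j-t_{j+1}\le3$ and $t_0\le50K$. If $\gamma=\frac12$, then
$$\tfrac12=\sum_jk_jt_j\le\frac{t_{K+1}+6K}{20K},\qquad\text{so}\quad t_{K+1}\ge4K.\tag{20}$$
Comparison with $y=0$ gives $\|y\|^2\le5000K^3$. For $\gamma=0$ the maximizer is 0.

Let $\mathcal V(\gamma)=\max_y\mathcal C(y;\gamma)$. Then $\mathcal V'=t_0\in[0,50K]$. The extra curvature in $y_0$ makes $\mathcal V'$ $100K$-Lipschitz.

*The instance.* With $x_0=2$, put
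$$\gamma_t(x)=\tfrac12a(2x_{t-1})\chi(\|x_{>t}\|^2/2),\qquad\phi_t(x)=a(x_{t-1})\tanh(x_t)\chi(\|x_{>t}\|^2).$$
If $\phi_t\ne0$, then $\gamma_t=\frac12$. Both functions vanish near $x$ unless $x_{t-1}\ge\frac12$ and $\|x_{>t}\|\le2$. At most 18 indices $t$ satisfy these two conditions.

Order the variables as $y^1,x_1,\dots,y^T,x_T$, where each $y^t$ is a path as above. Define
$$F(x,y)=\varsigma Kh(x)+\sum_{t=1}^T\Big[\mathcal C(y^t;\gamma_t(x))-\mathcal V(\gamma_t(x))+\varsigma K\phi_t(x)\chi(y^t_{K+1}/K)\Big],$$
$$\mathcal Y=\{y:\ \|y\|\le300K^{3/2},\ |y_0^t|\le50K\text{ for all }t\}.$$
Choose $\varsigma=1/(100\sup|\chi''|)$. The extra curvature in $y^t_{K+1}$ then absorbs the last term, which gives the stated strong concavity.

By (20), the last term vanishes near the maximizer of $\mathcal C(\cdot\,;\gamma_t(x))$. By concavity, this point still maximizes the $t$-th bracket, with value 0. At most 18 of these maximizers are nonzero, so together they lie in $\mathcal Y$. This proves (a).

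For (b), each path couples only neighboring blocks, through terms with bounded Hessians. The functions $\gamma_t,\phi_t$ have bounded first and second derivatives, and at most 18 indices contribute at any $x$. The bounds on $h$, $y_0^t$ and $\mathcal V'$ now give (b).

*The chain property.* Choose a smooth function $\varpi$ that equals $\sqrt{1-t^2}$ for $t^2\le\frac12$ and is constant outside $[-1,1]$. Put $\Omega(t,t')=t'\varpi(t/t')$. For $t'\ge1$, its derivatives of orders one to three are bounded. Near every sparse $v$ we have $\omega(v)=\Omega(\tau(v),\langle v\rangle)$.

Suppose $y^t_j$ is sparse and all later blocks vanish.

- The later blocks of $y^t$ have zero gradient, since $\varphi(y_j^t)<0$, $\varphi(0)<0$ and $\chi'(0)=0$.
- For $t'>t$, the functions $\gamma_{t'}$ and $\phi_{t'}$ vanish locally. So the gradients in $y^{t'}$ and $x_{t'}$ are zero.
- In the coordinate $x_t$, the derivative $-\varsigma Ka(x_{t-1})$ of $\varsigma Kh$ cancels the derivative of $\varsigma K\phi_t$. All other terms contribute zero.

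At a zero entry of $y_j^t$, (8) holds with
$$\mathsf p(\varphi^-,t,t')=a(\varphi^--t)-\partial_t\Omega(t,t').$$
So $F$ is a block chain. In particular $\nabla_xF(0,0)=0$. The initial dual gap is $\mathcal V(\frac12)-\mathcal C(0;\frac12)\le25K$, which proves (c). ∎

### C.3 The function $\bar h$ is a block chain

Suppose $y_j$ is sparse and all later blocks vanish. Then $\varphi(y_j)<0$, and $\varphi=-1$ on the later blocks. At these arguments $\partial_{j'}h=0$ for every $j'>j$. With $\Omega=\Omega(t,t')$ as in C.2, the chain rule gives (8) with
$$\mathsf p(\varphi^-,t,t')=-\big[a(\Omega-t)+a(\varphi^-)\,b'(t-\Omega)\big]\,(1-\partial_t\Omega).$$
This function and its first two derivatives are bounded. It vanishes at $(t,t')=(0,1)$ when $\varphi^-<0$. ∎
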